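\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}

\title{A short proof that task redistribution\\ on one-port star platforms is strongly NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with identical tasks that start on the workers of a star
platform and can be moved through a bidirectional one-port master. Marchal,
Rehn, Robert and Vivien showed that deciding whether all tasks can be computed
by a deadline is NP-complete in the strong sense. We give a simpler reduction
from 3-partition, whose correctness follows from counting tasks. It also shows
that the problem stays hard when all workers compute at the same speed. For
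membership in NP, the numbers of tasks are written in unary. We show separately
that membership fails for binary numbers of tasks, unless NP${}={}$coNP.

\medskip\noindent
\textbf{Key-words:} star platform, identical tasks, redistribution, one-port
model, NP-completeness.
\end{abstract}

\section{Introduction}

We study a set of workers, each connected to a master by its own link and each
holding some identical tasks. A worker with too many tasks can pass some of them
to others through the master, and computation goes on during these transfers.
The links have different speeds, and the master can send only one task and
receive only one task at a time. The question is whether all the work can be
finished by a given deadline.

Marchal, Rehn, Robert and Vivien~\cite[Theorem~2]{MRRV} established that this
problem is NP-complete in the strong sense. Their reduction from 3-partition
leaves no slack, and their proof recovers the exact form of any feasible
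schedule. Over five lemmas, it shows that the master sends without a pause, that
only one worker gives tasks away, where the first four tasks go, and how long
the first three transfers last. The argument is then repeated recursively.

Our reduction makes it unnecessary to determine the schedule. We add many
\emph{clock workers}, which together consume tasks almost as fast as the master
can collect them. Let $S$ be the target sum of 3-partition. The master must then
start a transfer to a clock worker shortly after each multiple of $S$: earlier,
too few tasks have arrived, and later, the clock workers would fall behind.
These instants cut the time axis into bins, and the remaining transfers are
packed into those bins. The proof uses no lemma and no induction, and it never
has to exclude idle time or workers that both send and receive. In exchange, the
number of workers grows with $S$, which is harmless because 3-partition is hard
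in unary.

All our workers have the same computation time, so unequal links are enough to
make the problem hard. Platforms of this type are simulated in~\cite{MRRV}, but
the reduction given there needs unequal computation times.

Section~\ref{sec:related} reviews the work that we build on.
Section~\ref{sec:framework} fixes the model, and Section~\ref{sec:np} contains
the whole proof of NP-completeness, with the numbers of tasks in unary.
Section~\ref{sec:binary}, which the proof does not use, explains why this
encoding is needed. We conclude in Section~\ref{sec:conclusion}.

\section{Related work}
\label{sec:related}

In \textsc{master-slave scheduling}, the closest work is~\cite{MRRV}, whose
reduction adapts that of Dutot~\cite{Dutot} for heterogeneous trees. We know of
no other proof of the theorem. We keep two ingredients of that reduction: each
number of the 3-partition instance determines the link cost of one worker, and
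the link of a source limits the rate at which tasks reach the master. The
difference lies in how the triples are separated. There, one task separates two
triples, so every task has to be accounted for exactly. Here a large batch does,
and the few tasks outside the batches affect only a rounding error.

In \textsc{single-machine sequencing}, cutting time into bins with short forced
jobs is a classical device: see the ``enforcers'' in Garey and Johnson's
treatment of Sequencing Within Intervals~\cite[Section~4.2]{GJ}. An enforcer has
its own release date and deadline. Our tasks have neither, and the clock workers
are a way of imitating them.

From \textsc{real-time scheduling} we take the hardness of response time
computation, due to Eisenbrand and Rothvo\ss~\cite{ER}. It appears only in
Section~\ref{sec:binary}.

\section{Redistribution of identical tasks through a bidirectional one-port master}

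\subsection{Framework}
\label{sec:framework}

We use the model of~\cite{MRRV}. There are $m$ workers and a master that does
not compute. Worker~$i$ has an initial \emph{load} of $L_i$ tasks and computes
tasks one after another, in time $w_i>0$ each. Moving one task between
worker~$i$ and the master, in either direction, takes an uninterrupted interval
of length $c_i>0$, the \emph{cost} of its link. At any time the master is
sending at most one task and receiving at most one task. A task must arrive
completely before it is forwarded or computed. Tasks may wait at the master or
at a worker, and workers may compute while they communicate.

\begin{definition}[SPMSTSHP \cite{MRRV}]
An instance of the Scheduling Problem for Master-Slave Tasks on a Star of
Heterogeneous Processors consists of the values $c_i$, $w_i$, $L_i$ and a
deadline $T$. It asks whether some schedule computes every task by time $T$.
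\end{definition}

Times are rational, and a change of unit makes them integers. The number
$N=\sum_i L_i$ of tasks counts towards the size of the instance; that is, loads
are written in unary. This agrees with~\cite{MRRV}, where a running time of
$O(mN)$ is called polynomial. The convention matters only for membership in NP.

\subsection{NP-completeness}
\label{sec:np}

We reduce from the following problem, which is NP-complete even when its numbers
are written in unary~\cite{GJ}.

\begin{definition}[3-Partition]
Given positive integers $S,y_1,\dots,y_{3n}$ with $S/4<y_i<S/2$ and
$\sum_i y_i=nS$, decide whether the $y_i$ can be split into $n$ triples of
sum~$S$.
\end{definition}

Any split into $n$ groups of sum at most $S$ is a solution. Indeed, the total
forces each sum to equal $S$, and the bounds on the $y_i$ then force each group
to have three elements.

\begin{theorem}
\label{th:main}
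SPMSTSHP, with loads in unary, is NP-complete in the strong sense. This remains
true when all workers have the same computation time.
\end{theorem}

\begin{proof}
We first prove hardness, starting from an instance of 3-partition.

\paragraph{Reduction.}
Let
\[
\eps=\frac1{5n},\qquad B=5nS,\qquad w=S+4\eps,\qquad T=(n+1)w .
\]
These values are chosen so that
\begin{equation}
\label{eq:choice}
B\eps=S\qquad\text{and}\qquad jS\le jw<jS+1\quad\text{for }0\le j\le n .
\end{equation}
The deadline is $T$. The platform has the following workers, all with
computation time $w$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Workers & Link cost & Load of each\\
\hline
one source & $\eps$ & $(n+1)+n(B+3)$\\
item workers $P_1,\dots,P_{3n}$ & $y_i$ for $P_i$ & $n$\\
$B$ clock workers & $\eps/B$ & $0$\\
\hline
\end{tabular}
\end{center}
The total number of tasks is
\begin{equation}
\label{eq:total}
N=(3n+1)(n+1)+Bn .
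\end{equation}
In units of $\eps/B$, all times are integers of size at most $(n+1)B(B+4)$. The
whole instance can therefore be written in unary in time polynomial in $n$
and~$S$.

\paragraph{From a partition to a schedule.}
Divide $[0,T]$ into $n+1$ periods of length $w$. In period $j\le n$, with time
measured from the start of the period:
\begin{itemize}
\item during $[0,S+3\eps]$, the source sends $B+3$ tasks to the master;
\item during $[3\eps,S+3\eps]$, the master forwards the first three, one to each
item worker of the $j$-th triple;
\item during $[S+3\eps,S+4\eps]$, it forwards the other $B$, one to each clock
worker.
\end{itemize}
The source computes the $n+1$ tasks that it keeps. An item worker computes its
own $n$ tasks and then, in the last period, the task that it has received. A
clock worker computes each task in the period after the one in which it was
sent. All work ends by time $T$.

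\paragraph{From a schedule to a partition.}
Take any schedule that meets the deadline. No worker can compute more than $n+1$
tasks. A clock worker has no task at time $0$, so it computes at most $n$.
By~\eqref{eq:total}, all these bounds are attained.

Let $0<j<n$. Each clock worker starts its $j$-th computation by time
$T-(n-j+1)w=jw$, so $jB$ distinct tasks have been delivered to clock workers by
then. Each of these tasks left its initial worker over a link of cost at least
$\eps$, and the master receives one task at a time. Hence one of them first
reaches the master at time $jB\eps=jS$ or later, and the master starts to
deliver it to a clock worker at some time $t_j\in[jS,jw]$. Put $t_0=0$ and
$t_n=nw$. By~\eqref{eq:choice},
\[
jS\le t_j<jS+1\qquad\text{for }0\le j\le n .
\]

Each $P_i$ computes more tasks than it initially holds, so some transfer to
$P_i$ ends by time $T-w=t_n$. Choose one such transfer for each $i$. Since the
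master sends one task at a time, these transfers do not overlap, and none has a
$t_j$ in its interior. Each therefore lies in one of the $n$ intervals
$[t_{j-1},t_j]$. These intervals are shorter than $S+1$, and the transfers have
the integer lengths $y_1,\dots,y_{3n}$. This splits the $y_i$ into $n$ groups of
sum at most $S$, as required.

\paragraph{Membership in NP.}
Consider any instance with integer times, and a schedule that meets its
deadline. If a task is computed by its initial worker, delete all its transfers.
Otherwise keep only its first transfer to the master and the last transfer
before its computation, and let it wait at the master in between. Then round all
starting times down. This preserves every inequality $s+d\le s'$ or $s+d\le T$,
where $s,s'$ are starting times and $d$ is an integer duration, so the schedule
stays valid. It now consists of at most $3N$ operations with integer starting
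times in $[0,T]$, and it can be checked in polynomial time.
\end{proof}

\subsection{Loads written in binary}
\label{sec:binary}

The hardness part of Theorem~\ref{th:main} holds for either encoding of the
loads. The next statement shows that membership in NP cannot be expected for the
binary one.

\begin{proposition}
If SPMSTSHP, with arbitrary computation times and loads in binary, belongs to
NP, then NP${}={}$coNP.
\end{proposition}

\begin{proof}
Let $C$ and $e_1,p_1,\dots,e_q,p_q$ be positive integers in binary, with
$\sum_i e_i/p_i<1$, and let $F(u)=\sum_i e_i\lceil u/p_i\rceil$. Computing the
least positive integer $u$ with $C+F(u)\le u$ is NP-hard~\cite{ER}. The value
$u=C\prod_i p_i$ is a solution, so binary search reduces this computation to
questions of the form ``is there a solution $u\le D$?'', for positive integers
$D$. This question is in NP. It suffices to reduce its complement to SPMSTSHP,
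since the hypothesis then gives
$\mathrm{NP}\subseteq\mathrm{P}^{\mathrm{NP}\cap\mathrm{coNP}}
=\mathrm{NP}\cap\mathrm{coNP}$.

Put $H=C+F(D)-1$. We may assume $H\ge D$, as otherwise $D$ is a solution. There
is no solution $u\le D$ if and only if
\begin{equation}
\label{eq:demand}
F(D)-F(u)\le H-u\qquad\text{for }u=1,\dots,D .
\end{equation}
Let $T=H+\frac12$, $r_i=\lceil D/p_i\rceil-1$ and $R=\sum_i r_i$. Worker $i$ has
link cost $e_i$, computation time $p_i$ and load
$\lfloor T/p_i\rfloor-r_i\ge0$. A source has link cost $1/(2R+2)$, computation
time $T+1$ and load $R$.

To meet the deadline, worker $i$ must compute $\lfloor T/p_i\rfloor$ tasks. It
thus needs $r_i$ deliveries, due at the times $T-kp_i$ for $1\le k\le r_i$. For
$1\le u\le D$, the deliveries due by $T-u$ have total length $F(D)-F(u)$. This
integer is at most $T-u$, which gives~\eqref{eq:demand}.

Conversely, assume~\eqref{eq:demand}. The source sends all its tasks by time
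$\frac12$. From then on, the master makes the deliveries back to back, earliest
due time first. Taking $u=kp_i$ in~\eqref{eq:demand} shows that each is on time.
Worker $i$ computes its own tasks by time $T-r_ip_i$, and the received ones in
$[T-r_ip_i,T]$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have reproved the strong NP-completeness of task redistribution on
bidirectional one-port stars, with loads in unary. The proof compares the number
of tasks that the clock workers must have received with the number that the
master can have collected. It applies to workers of equal speed, whereas equal
link costs admit a polynomial algorithm~\cite[Section~3.4]{MRRV}.

Two questions are not settled here. One is the exact complexity of the problem
with binary loads. The other, raised in~\cite{MRRV}, is how well the optimal
makespan can be approximated when the links are unequal.

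\begin{thebibliography}{9}

\bibitem{Dutot}
P.-F. Dutot.
Complexity of master-slave tasking on heterogeneous trees.
\emph{European Journal of Operational Research}, 164(3):690--695, 2005.

\bibitem{ER}
F. Eisenbrand and T. Rothvo\ss.
Static-priority real-time scheduling: response time computation is NP-hard.
In \emph{IEEE Real-Time Systems Symposium}, pages 397--406, 2008.

\bibitem{GJ}
M. R. Garey and D. S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W. H. Freeman, 1979.

\bibitem{MRRV}
L. Marchal, V. Rehn, Y. Robert, and F. Vivien.
Scheduling and data redistribution strategies on star platforms.
Research Report 2006-23, LIP, ENS Lyon, October 2006. arXiv:cs/0610131.

\end{thebibliography}

\end{document}
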